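\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ind}{\mathbf{1}}

\title{On posterior contraction implied by the convergence\\ of Bayes estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rates for Bayes estimators are commonly deduced from contraction of the
posterior distribution. We prove a converse. In the white noise model,
compute the posterior mean with the noise variance understated by an
arbitrarily small fixed fraction. For any prior satisfying a qualitative
condition in which no rate appears, a polynomial rate for this estimator is
also a contraction rate for the ordinary posterior. It even forces the prior
mass and local entropy conditions to hold. For the ordinary posterior mean
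the converse is false in general. For priors with independent, polynomially
decaying coefficients it holds up to a logarithm, and the usual wavelet
thresholding prior shows that the logarithm is needed. We also give a
converse for general i.i.d.\ models.
\end{abstract}

\section{Introduction}\label{sec:introduction}

A nonparametric Bayesian method can be given a frequentist justification in
two ways. With a prior $\Pi$ and a likelihood $L_n$, the posterior is
\begin{equation}\label{eq:posterior}
\Pi(A|X)=\frac{\int_A L_n\,d\Pi}{\int L_n\,d\Pi}.
\end{equation}
One may show that it contracts around the true parameter $f_0$ at rate
$\epsilon_n$, meaning that
\[
\Pi(f: d(f,f_0)>M_n\epsilon_n\,|X)\to0\quad\mbox{in probability, whenever }M_n\to\infty .
\]
Or one may show only that a summary of (\ref{eq:posterior}), such as its
mean, converges at that rate.

The general theory \citep{ggv00,sw01,gv07} obtains the first property from
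prior mass and entropy conditions, and the second from the first. What is
known about the opposite direction is mostly negative. Predictive densities
can be consistent on average while the posterior is inconsistent
\citep{barron99,bsw99}. For sparse normal means, the posterior mode
\citep{csv15}, or the posterior mean and median \citep{cm18}, can be optimal
while the spread of the posterior is too large.

The question is especially natural for wavelet thresholding.
\citet{ass98} proposed a prior under which each wavelet coefficient is either
zero or normal, and \citet{aaa04} found the rates of the resulting estimators
over Besov balls. \citet{lian07} then studied the posterior itself by a
separate argument. He arrived at the same rates with one more logarithmic
factor, and suspected that this factor came from the proof. Contraction has
since been established for many other series priors, one family at a time;
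see for instance \citet{hrs15}, \citet{gz16}, \citet{adh21}, \citet{dfg24}
and \citet{ace25}. \citet{aw24} pass from the posterior to its mean in order
to prove lower bounds for Gaussian priors. We know of no general result that
passes from the rate of a Bayes estimator to the rate of the posterior.

This paper gives such a result. For $\kappa\ge1$, let $R^\kappa_n$ be the
quadratic risk of the posterior mean when $L_n$ is replaced by $L_n^\kappa$.
In the white noise model this amounts to dividing the assumed noise variance
by $\kappa$. We prove that for $\kappa>1$ the \emph{ordinary} posterior
satisfies
\begin{equation}\label{eq:intro}
E\int\|f-f_0\|_2^2\,d\Pi(f|X)\le\frac{\kappa}{\kappa-1}\int_{n/\kappa^2}^\infty R^\kappa_t\,\frac{dt}{t}.
\end{equation}
The prior is subject only to a qualitative condition, of the kind used to
prove consistency. As a consequence, three properties are equivalent at
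polynomial rates: convergence of this estimator, contraction of the posterior
with Gaussian tails, and a local form of the conditions of \citet{ggv00}.

We also determine what remains true at $\kappa=1$. In general the posterior
mean can be minimax while the posterior contracts no faster than $1/\log n$
at any point. If the coefficients are independent and decay polynomially, at
most a factor $\log n$ is lost in the squared rate. Nothing is lost if the
posterior is known to attain the rate at a single point. This removes the
extra logarithm in the setting of \citet{lian07}. Yet for the same prior, at
$f_0=0$, the posterior is slower than its mean by the full factor $\log n$.

Section \ref{sec:main} contains the model, the theorems and their proofs,
ending with the i.i.d.\ case. Section \ref{sec:discussion} comments on their
scope.

\section{Main result}\label{sec:main}

We observe $dX(t)=f_0(t)\,dt+n^{-1/2}dW(t)$ on $[0,1]$, where $n$ may be any
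positive real number. In an orthonormal wavelet basis this becomes
\[
X_{jk}=\beta^0_{jk}+Z_{jk}/\sqrt n,\qquad j\ge0,\ 0\le k<2^j,
\]
with independent standard normal $Z_{jk}$. We leave out the scaling
coefficient and often use the single index $i=2^j+k$. The $\ell_2$ norm is
written $\|\cdot\|$. A ball of the Besov space $B^s_{2,\infty}$ is a set
$\{\beta:\sup_j2^{js}\|\beta_{j\cdot}\|\le B\}$. Every ball of $B^s_{p,q}$
with $p\ge2$ lies in such a set.

A prior is a Borel probability measure $\Pi$ on $\ell_2$ that does not depend
on $n$. Our main example is the thresholding prior, under which
independently
\begin{equation}\label{eq:prior}
\beta_{jk}\sim\pi_jN(0,a_j^2)+(1-\pi_j)\delta_0,\qquad
a_j^2\asymp2^{-\alpha j},\quad \pi_j\asymp2^{-\gamma j},
\end{equation}
with $\alpha>1$ and $\gamma\ge0$.

Put $h=\beta-\beta^0$. The likelihood ratio of $\beta$ to $\beta^0$ is
\[
L_n=\exp\{\sqrt n\langle Z,h\rangle-n\|h\|^2/2\}.
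\]
For $\kappa\ge1$, let $\hat\beta^\kappa_n$ be the mean of the probability
measure proportional to $L_n^\kappa\,d\Pi$. It is the posterior mean of a
statistician who takes the noise variance to be $1/(\kappa n)$. With $E$
denoting expectation under $\beta^0$, set
\[
R_n^\kappa=E\|\hat\beta_n^\kappa-\beta^0\|^2,\qquad R_n=R_n^1,\qquad
S_n=E\int\|h\|^2\,d\Pi(\beta|X),
\]
\[
G_c(n)=E\log\int e^{cn\|h\|^2}\,d\Pi(\beta|X).
\]
We write $R_n(\beta^0)$ and $S_n(\beta^0)$ when the true parameter varies.
Jensen's inequality gives $R_n\le S_n\le G_c(n)/(cn)$ for $c>0$.

Call $\Pi$ \emph{$\kappa$-regular} at $\beta^0$ if
\begin{equation}\label{eq:regular}
\limsup_{n\to\infty}\frac1n\,E\log\int L_n^\kappa\,d\Pi\le0 .
\end{equation}
Every prior is $1$-regular. By Jensen's inequality, $\kappa_0$-regularity
implies $\kappa$-regularity for $\kappa<\kappa_0$. Lemma \ref{lem:regular}
below gives simple sufficient conditions.

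\begin{theorem}\label{thm:main}
Let $1<\kappa<\kappa_0$ and $c=(\kappa-1)/(2\kappa)$, and let $\Pi$ be any
prior that is $\kappa_0$-regular at $\beta^0\in\ell_2$. Then for all large
$n$,
\begin{equation}\label{eq:main}
S_n\le\frac{G_c(n)}{cn}\le\frac{\kappa}{\kappa-1}\int_{n/\kappa^2}^\infty R_t^\kappa\,\frac{dt}{t}.
\end{equation}
This holds for every $n>0$ if $E\log\int L_n^{\kappa_0}d\Pi$ is bounded above
on bounded sets of $n$.
\end{theorem}

Remark: If $R_n^\kappa=O(n^{-a})$ for some $a>0$, then $S_n=O(n^{-a})$. The
bound on $G_c$ also controls the tails. By Markov's inequality, with
probability at least $1-1/M$,
\[
\Pi(\|h\|>u\,|X)\le\exp\{MG_c(n)-cnu^2\}\quad\mbox{for all }u>0 .
\]

\textbf{Proof of Theorem \ref{thm:main}.} Define
\[
\Phi_c(n)=E\log\int L_ne^{cn\|h\|^2}d\Pi,\qquad D(n)=-\Phi_0(n),
\]
so that $G_c=\Phi_c+D$. Here $D(n)$ is the Kullback--Leibler divergence of
the true law of $X$ from its marginal law under $\Pi$. Restricting the
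integral to a ball and using Jensen's inequality gives
\begin{equation}\label{eq:evidence}
0\le D(n)\le n\rho^2/2-\log\Pi(\|h\|\le\rho),\qquad\rho>0 .
\end{equation}
In particular $\Phi_c(n)\ge-D(n)>-\infty$.

Let $\nu_n$ be the probability measure proportional to
$L_ne^{cn\|h\|^2}d\Pi$, and put
\[
\bar S(n)=E\int\|h\|^2d\nu_n,\qquad \bar R(n)=E\Big\|\int h\,d\nu_n\Big\|^2 .
\]
As functions of $Z$ and $h$,
\begin{equation}\label{eq:tilt}
L_ne^{cn\|h\|^2}=L_{n/\kappa^2}^{\kappa}.
\end{equation}
Hence $\bar R(n)=R^\kappa_{n/\kappa^2}$ and $\limsup_n\Phi_c(n)/n\le0$.
Similarly, with $c_0=(\kappa_0-1)/(2\kappa_0)>c$, the function $\Phi_{c_0}$
is locally bounded above on some half-line $(n_0,\infty)$. Under the last
assumption of the theorem we can take $n_0=0$. By Lemma \ref{lem:derivative},
on this half-line $D$ is nondecreasing and $\Phi_c$ is locally absolutely
continuous, with
\[
\Phi_c'=c\bar S-\bar R/2 .
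\]

On the other hand, Jensen's inequality under $\nu_t$ gives
\[
\Phi_c(t)+D(t)=G_c(t)=-E\log\int e^{-ct\|h\|^2}d\nu_t\le ct\,\bar S(t).
\]
Eliminating $\bar S$ between the last two displays, we obtain
\[
\Big(\frac{\Phi_c(t)}{t}\Big)'\ge\frac{D(t)}{t^2}-\frac{\bar R(t)}{2t}
\]
for almost every $t>n_0$. Integrate over $[n,N]$ and use $D(t)\ge D(n)$:
\[
\frac{\Phi_c(n)}{n}+D(n)\Big(\frac1n-\frac1N\Big)\le\frac{\Phi_c(N)}{N}+\frac12\int_n^N\bar R(t)\,\frac{dt}{t}.
\]
Letting $N\to\infty$ yields
$G_c(n)/n\le\frac12\int_n^\infty\bar R(t)\,dt/t$, which is (\ref{eq:main}).
$\quad\Box$

\medskip
The next lemma supplies the derivative used above. For $c=0$ it is the
mismatched estimation formula of \citet{verdu10}. For general $c$ it is the
usual differentiation of a Gaussian free energy, as in \citet{talagrand11}.

\begin{lemma}\label{lem:derivative}
Let $0\le c<c_0$, and suppose that $\Phi_{c_0}$ is bounded above on
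$[n_1,n_2]\subset(0,\infty)$. Then on this interval
\begin{equation}\label{eq:Sbar}
\bar R(t)\le\bar S(t)\le\frac{G_{c_0}(t)}{(c_0-c)t},
\end{equation}
and $\Phi_c(n_2)-\Phi_c(n_1)=\int_{n_1}^{n_2}\{c\bar S(t)-\bar R(t)/2\}\,dt$.
\end{lemma}

\textbf{Proof.} By Jensen's inequality,
\[
(c_0-c)t\,\bar S(t)\le E\log\int e^{(c_0-c)t\|h\|^2}d\nu_t=G_{c_0}(t)-G_c(t)\le G_{c_0}(t).
\]
This proves (\ref{eq:Sbar}). Together with (\ref{eq:evidence}), it shows that
$\bar S$ is bounded on $[n_1,n_2]$.

Replace $\sqrt t\,Z$ by a cylindrical Brownian motion $W_t$, which changes no
expectation at a fixed time. For $\rho$ so large that
$\Pi(\|h\|\le\rho)>0$, put
\[
Y^\rho_t=\int_{\|h\|\le\rho}\exp\{\langle W_t,h\rangle-(1/2-c)t\|h\|^2\}\,d\Pi .
\]
Let $\nu_t^\rho$ be $\nu_t$ conditioned on $\{\|h\|\le\rho\}$, and let
$m_t^\rho=\int h\,d\nu_t^\rho$. It\^o's formula and the stochastic Fubini
theorem give
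\[
d\log Y^\rho_t=\langle m^\rho_t,dW_t\rangle+\Big(c\int\|h\|^2d\nu_t^\rho-\frac12\|m_t^\rho\|^2\Big)dt .
\]
The stochastic integral has mean zero because $\|m_t^\rho\|\le\rho$. Take
expectations and let $\rho\to\infty$. On the left,
$E\log Y_t^\rho\uparrow\Phi_c(t)$ by monotone convergence. On the right,
dominated convergence applies, since
$\|m_t^\rho\|^2\le\int\|h\|^2d\nu_t^\rho\le\int\|h\|^2d\nu_t$. $\quad\Box$

\medskip
In the following lemma, condition (i) with $\kappa=2$ is the summability
condition that \citet{walker04} used to prove consistency. It holds for every
compactly supported prior. Condition (ii) covers the prior (\ref{eq:prior})
and the sieve prior of \citet{lian07}.

\begin{lemma}\label{lem:regular}
Let $\kappa>1$. A prior is $\kappa$-regular at every $\beta^0\in\ell_2$ in
each of the following cases.

(i) For every $\eta>0$ there is a countable Borel partition $\{A_l\}$ of
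$\ell_2$ into sets of diameter at most $\eta$ with
$\sum_l\Pi(A_l)^{1/\kappa}<\infty$.

(ii) $\Pi$ is a mixture of measures $\bigotimes_iN(0,\tau_i^2)$ with
$0\le\tau_i\le\sigma_i$, where $(\sigma_i^2)$ is a fixed nonincreasing
summable sequence.
\end{lemma}

\textbf{Proof.} (i) Choose $\beta^l\in A_l$. Changing the true parameter to
$\beta^l$ and using Jensen's inequality,
\[
E\Big(\int_{A_l}L_n^\kappa d\Pi\Big)^{1/\kappa}
=E_{\beta^l}\Big(\int_{A_l}\frac{L_n(\beta)^\kappa}{L_n(\beta^l)^\kappa}d\Pi\Big)^{1/\kappa}
\le\Pi(A_l)^{1/\kappa}e^{(\kappa-1)n\eta^2/2}.
\]
Since $x\mapsto x^{1/\kappa}$ is subadditive,
$E\log\int L_n^\kappa d\Pi\le\kappa\log\sum_l\Pi(A_l)^{1/\kappa}+\kappa^2n\eta^2/2$.
Divide by $n$, and let $n\to\infty$ and then $\eta\to0$.

(ii) Let $N=\lceil\eta n\rceil$. As $i\sigma_i^2\to0$, we have
$\kappa^2n\sigma_N^2\le1/4$ for large $n$. For $i\le N$, bound the $i$th
factor of $L_n$ by its maximum $e^{Z_i^2/2}$. Applying Jensen's inequality to
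the remaining factors,
\begin{align*}
E\log\int L_n^\kappa d\Pi
&\le\frac{\kappa N}{2}+\log\int\exp\Big\{\frac{\kappa^2n}{2}\sum_{i>N}h_i^2\Big\}d\Pi\\
&\le\frac{\kappa N}{2}+\kappa^2n\sum_{i>N}\{2\sigma_i^2+(\beta_i^0)^2\}.
\end{align*}
This is $\kappa\eta n/2+o(n)$, and $\eta$ is arbitrary. $\quad\Box$

\medskip
Remark: Regularity cannot be dropped from Theorem \ref{thm:main}. Choose a
level $j\ge1$ with probability $2^{-j}$, give its coefficients independent
symmetric values $\pm2^{-j/2}$, and set all other coefficients to zero. Let
$\beta^0=0$. Then $\|h\|=1$ almost surely, so $S_n=1$ and
$R_t^\kappa=R_{\kappa^2t}$. From $\log\cosh x\ge x^2/2-x^4/12$ we get
$D(n)\le\min_j(j\log2+n^22^{-j}/4)=O(\log n)$. Lemma \ref{lem:derivative}
gives $\int_n^{2n}R_t\,dt\le2D(2n)$, so the integral in (\ref{eq:main}) is
$O(n^{-1}\log n)$.

\medskip
From now on, a \emph{rate} is a positive function $\epsilon_n$ such that
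$\epsilon_n^2$ is regularly varying with index in $(-1,0)$. An example is
$\epsilon_n^2=n^{-a}(\log n)^b$ with $0<a<1$. By Karamata's theorem, for
fixed large $n_0$,
\begin{equation}\label{eq:karamata}
\int_n^\infty\epsilon_t^2\,\frac{dt}{t}\asymp\epsilon_n^2\asymp\frac1n\int_{n_0}^n\epsilon_t^2\,dt
\qquad(n\to\infty).
\end{equation}
The letter $C$ denotes constants that may change from line to line.

\begin{theorem}\label{thm:equivalence}
For any prior $\Pi$, any $\beta^0\in\ell_2$ and any rate $\epsilon_n$, the
following are equivalent.

(a) For some $1<\kappa<\kappa_0$, the prior is $\kappa_0$-regular at
$\beta^0$ and $R_n^\kappa=O(\epsilon_n^2)$.

(b) For some $c>0$, $G_c(n)=O(n\epsilon_n^2)$.

(c) There are $\xi,\zeta,M>0$ such that the following hold for all large $n$.
\begin{itemize}
\item[(I)] For every $\rho\ge M\epsilon_n$, the shell
$\{\rho<\|h\|\le2\rho\}$ is covered by a set of prior mass at most
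$e^{-\zeta n\rho^2}$ together with at most $e^{\xi^2n\rho^2/16}$ half-spaces
$\{\langle h,u\rangle\ge\xi\rho\}$, $\|u\|=1$.
\item[(II)] $\Pi(\|h\|\le M\epsilon_n)\ge e^{-Mn\epsilon_n^2}$.
\end{itemize}
\end{theorem}

Remark: A ball of radius $\rho/4$ that meets the shell lies in one of these
half-spaces, with $\xi=1/2$. So (I) is a shellwise form of the entropy and
remaining mass conditions of \citet{ggv00}, and the step from (c) to (b) is
the classical one. The new step is the one that starts from (a). The step
from (b) to (c) is a version for rates of the characterization of exponential
consistency in \citet{barron88}. The argument for (II) is related to the
lower bounds of \citet{castillo08}.

\medskip
\textbf{Proof.} Theorem \ref{thm:main} and (\ref{eq:karamata}) show that (a)
implies (b).

Assume (b). We may take $c<1/2$ and write $c=(\kappa_0-1)/(2\kappa_0)$. Since
$\Phi_c\le G_c$, the prior is $\kappa_0$-regular by (\ref{eq:tilt}).
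Inequality (\ref{eq:Sbar}) gives $R_n^\kappa=O(\epsilon_n^2)$ for every
$\kappa\in[1,\kappa_0)$. This proves (a).

Still assuming (b), Lemma \ref{lem:derivative} gives $D'(t)=R_t/2$ for almost
every large $t$, so $D(n)=O(n\epsilon_n^2)$. Let $Y=\int L_nd\Pi$. As $EY=1$,
the negative part of $\log Y$ has mean at most $D(n)+1$. By Markov's
inequality, with probability at least $1/2$ we have both
$Y\ge e^{-4D(n)-4}$ and $\Pi(\|h\|^2\le8S_n|X)\ge1/2$. Therefore
\[
\Pi(\|h\|^2\le8S_n)=E\big[Y\,\Pi(\|h\|^2\le8S_n|X)\big]\ge\tfrac14e^{-4D(n)-4},
\]
which gives (II) for all large $M$.

To prove (I), set $\xi=(c/16)^2$, $t=\xi^2n/80$ and $x=t\rho^2$. Select
half-spaces one at a time, as long as one of them covers a new part of the
shell with prior mass exceeding $e^{-5x}$. This stops after at most
$e^{5x}=e^{\xi^2n\rho^2/16}$ steps. Suppose the uncovered part has mass
$w>e^{-cx/2}$, and let $\mu$ be the prior conditioned on it. For every $h'$
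in the shell,
\[
\mu(\langle h,h'\rangle\ge2\xi\rho^2)\le e^{-5x}/w\le e^{-4x}.
\]
So $V=\int L_t\,d\mu$ has mean one and
\[
EV^2=\iint e^{t\langle h,h'\rangle}d\mu\,d\mu\le e^{2\xi x}+1\le2e^{2\xi x}.
\]
We now combine the second moment method with concentration, a device familiar
from spin glasses \citep{talagrand11}. The Paley--Zygmund inequality gives
$P(V\ge1/2)\ge e^{-2\xi x}/8$. As a function of $Z$, $\log V$ is Lipschitz in
$\ell_2$ directions with constant $2\sqrt x$, so
$P(\log V\ge E\log V+y)\le e^{-y^2/(8x)}$ for $y\ge0$. It follows that
\[
E\log V\ge-\log2-\sqrt{8x(2\xi x+\log8)}\ge-1-cx/4-5\sqrt x .
\]
Hence
\[
Ct\epsilon_n^2\ge G_c(t)\ge\Phi_c(t)\ge cx+\log w+E\log V\ge cx/4-5\sqrt x-1 .
\]
Since $x\ge M^2t\epsilon_n^2\to\infty$, this is impossible for large $M$ and
$n$. Thus (I) holds with $\zeta=c\xi^2/160$.

Finally assume (c). Then $D(n)=O(n\epsilon_n^2)$ by (II) and
(\ref{eq:evidence}). For any Borel set $A$ we have
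$E(\int_AL_nd\Pi)^{1/2}\le\Pi(A)^{1/2}$. If
$A\subset\{\langle h,u\rangle\ge\xi\rho\}$ and $y=\sqrt n\,\xi\rho/2$, the
Cauchy--Schwarz inequality gives
\[
E\Big(\int_AL_nd\Pi\Big)^{1/2}\le
\Big(E\,e^{-y\langle Z,u\rangle}\int_AL_nd\Pi\Big)^{1/2}\big(Ee^{y\langle Z,u\rangle}\big)^{1/2}
\le e^{-\xi^2n\rho^2/8}.
\]
Take $c=\min(\zeta/8,\xi^2/64)$. Split the space into the ball
$\{\|h\|\le M\epsilon_n\}$ and the pieces of the shells with
$\rho_l=2^lM\epsilon_n$, $l\ge0$. Subadditivity of the square root gives
\[
e^{\Phi_c(n)/2}\le E\Big(\int L_ne^{cn\|h\|^2}d\Pi\Big)^{1/2}
\le e^{cM^2n\epsilon_n^2/2}+\sum_{l\ge0}\big(e^{-\zeta n\rho_l^2/4}+e^{-\xi^2n\rho_l^2/32}\big).
\]
So $\Phi_c(n)\le Cn\epsilon_n^2$, and (b) follows. $\quad\Box$

\medskip
We turn to the ordinary posterior mean. The constant in (\ref{eq:main}) blows
up as $\kappa\downarrow1$. A single coordinate, however, hardly notices a
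relative change of $1/\log n$ in the noise variance. This leads to the
following result.

\begin{theorem}\label{thm:independent}
Let the coefficients be independent under $\Pi$, let $\epsilon_n$ be a rate,
and let $\mathcal F\subset\ell_2$ be a bounded set with
$\sup_{\mathcal F}R_n=O(\epsilon_n^2)$.

(a) If $\sum_ii^{\delta}\int\min(\beta_i^2,1)\,d\Pi<\infty$ for some
$\delta>0$, then $\sup_{\mathcal F}S_n=O(\epsilon_n^2\log n)$.

(b) If $S_n(\beta^1)=O(\epsilon_n^2)$ at one point $\beta^1\in\ell_2$, then
$\sup_{\mathcal F}S_n=O(\epsilon_n^2)$.
\end{theorem}

Remark: The set $\mathcal F$ may be a Besov ball or a single point. Under the
condition in (a), the two parts together show that no logarithm is lost if
the posterior mean converges polynomially faster than $\epsilon_n$ somewhere.
This is the situation for priors that adapt to smoothness.

\medskip
\textbf{Proof.} Write $R_{n,i}$, $R^\kappa_{n,i}$, $S_{n,i}$ and $D_i(n)$ for
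the quantities of the one-dimensional problem in coordinate $i$. By
independence, $R_n$, $S_n$ and $D(n)$ are the sums of their coordinate
versions. In one dimension $L_n\le e^{Z^2/2}$, so Theorem \ref{thm:main} and
Lemma \ref{lem:derivative} apply to each coordinate, for all $\kappa>1$ and
all $n>0$. In particular $D(n)=D(n_0)+\frac12\int_{n_0}^nR_t\,dt$. By
(\ref{eq:evidence}) and (\ref{eq:karamata}),
\begin{equation}\label{eq:Dbound}
\sup_{\mathcal F}D(n)=O(n\epsilon_n^2).
\end{equation}

(b) Since $R_n\le S_n$, the bound (\ref{eq:Dbound}) also holds at $\beta^1$.
Apply Lemma \ref{lem:one}(ii) below to the prior law of $\sqrt n\,\beta_i$,
with $\theta_0=\sqrt n\,\beta_i^0$ and $\theta_1=\sqrt n\,\beta_i^1$, and sum
over $i$.

(a) Let $K=4/\delta$, $N=n^K$ and
$w_i=\int\min(n\beta_i^2,1)\,d\Pi$. By assumption,
\[
\sum_{i>N}w_i\log i\le CnN^{-\delta/2}=C/n .
\]
So for large $n$ and all $i>N$ we have $w_i\le1/2$ and
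$w_i\log(e/w_i)\le3w_i\log i+i^{-2}$. Parts (ii) and (iii) of Lemma
\ref{lem:one}, with $\theta_1=0$, now give
\[
n\sum_{i>N}S_{n,i}\le C\{1+D(n)\}=O(n\epsilon_n^2).
\]

For $i\le N$, take $n\ge e^2$ and define $\kappa\le2$ by
$1-1/\kappa=1/\log n$. Theorem \ref{thm:main} gives
\begin{equation}\label{eq:coordinate}
S_{n,i}\le\log n\int_{n/2}^\infty R^\kappa_{t/\kappa,i}\,\frac{dt}{t}.
\end{equation}
Let $m_{t,i}(z)$ be the error of the ordinary posterior mean of $\beta_i$ at
sample size $t$ when $Z_i=z$. Then
$R^\kappa_{t/\kappa,i}=E\,m_{t,i}(\sqrt\kappa Z_i)^2$. The density of
$N(0,\kappa)$ relative to $N(0,1)$ is at most $e^{z^2/(2\log n)}$. This is at
most $e^{4K}$ when $z^2\le8K\log n$, and at most $e^{3z^2/8}/N$ otherwise.
Lemma \ref{lem:one}(i) gives $t\,m_{t,i}(z)^2\le8\{1+z^2+D_i(t)\}$, so
\[
R^\kappa_{t/\kappa,i}\le e^{4K}R_{t,i}+\frac{C\{1+D_i(t)\}}{tN}.
\]
By (\ref{eq:Dbound}), the sum of the right side over $i\le N$ is at most
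$C\epsilon_t^2$ for $t\ge n/2$ and $n$ large. Insert this in
(\ref{eq:coordinate}) and use (\ref{eq:karamata}). $\quad\Box$

\begin{lemma}\label{lem:one}
Let $\mu$ be a prior on $\mathbb R$ for one observation $Y\sim N(\theta,1)$.
Let $\mathsf S(\theta)=E_\theta\int(u-\theta)^2d\mu(u|Y)$, and let
$\mathsf D(\theta)$ be the Kullback--Leibler divergence of $N(\theta,1)$ from
$\mu*N(0,1)$. The following hold with a universal constant $C$.

(i) $\int(u-\theta)^2d\mu(u|\theta+z)\le8\{1+z^2+\mathsf D(\theta)\}$ for all
$z$.

(ii) $\mathsf S(\theta_0)\le C\{\mathsf S(\theta_1)+\mathsf D(\theta_0)+\mathsf D(\theta_1)\}$
for all $\theta_0,\theta_1$.

(iii) If $w=\int\min(u^2,1)\,d\mu\le1/2$, then
$\mathsf S(0)+\mathsf D(0)\le Cw\log(e/w)$.
\end{lemma}

\textbf{Proof.} Here $Z$ is a standard normal variable.

(i) We may take $\theta=0$. Let $\psi(y)=-\log\int e^{-(y-u)^2/2}d\mu(u)$. As
in \citet{jz09}, Jensen's inequality gives
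$\int(u-y)^2d\mu(u|y)\le2\psi(y)$. From
$(z-u)^2\le2(z-y)^2+2(y-u)^2$ and Jensen's inequality again,
$\psi(z)\le(z-y)^2+2\psi(y)$. Average over $y\sim N(0,1)$ and use
$E\psi(Z)=\mathsf D(0)+1/2$. This gives $\psi(z)\le z^2+2+2\mathsf D(0)$, and
it remains to note that $\int u^2d\mu(u|z)\le2z^2+4\psi(z)$.

(ii) Put $d=\mathsf D(\theta_0)+\mathsf D(\theta_1)$ and
$\Delta=|\theta_0-\theta_1|$. By Pinsker's inequality, the total variation
distance between $N(\theta_0,1)$ and $N(\theta_1,1)$ is at most $\sqrt d$. So
there is a universal $d_0>0$ such that $d\le d_0$ implies
$\Delta^2\le\min(1,Cd)$. If $d>d_0$, the claim follows from (i). Otherwise
let $g(z)=\int(u-\theta_1)^2d\mu(u|\theta_1+z)$. A change of measure and (i)
give
\begin{align*}
\mathsf S(\theta_0)&\le2\Delta^2+2E\big[g(Z)e^{\Delta|Z|}\big]\\
&\le2\Delta^2+2e\,\mathsf S(\theta_1)+CE\big[(1+Z^2)e^{|Z|}\ind\{\Delta|Z|>1\}\big].
\end{align*}
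The last expectation is at most $C\Delta^2$.

(iii) We may assume $w>0$. We have $\mu[-1,1]\ge1-w$. Conditioned on
$[-1,1]$, the prior has second moment at most $2w$, and hence a mean $\bar u$
with $\bar u^2\le2w$. By Jensen's inequality,
\[
\int e^{uz-u^2/2}d\mu(u)\ge(1-w)e^{\bar uz-w}.
\]
Thus $\mathsf D(0)\le3w$. The right side is also bounded below by a positive
universal constant for $|z|\le T$, where $T^2=4\log(e/w)$. Using this on
$\{|Z|\le T\}$ and (i) on the complement,
\[
\mathsf S(0)\le C\int u^2P(|Z+u|\le T)\,d\mu(u)+CE\big[(1+Z^2)\ind\{|Z|>T\}\big]
\le CT^2w+Ce^{-T^2/4}.
\]
This is at most $Cw\log(e/w)$. $\quad\Box$

\begin{corollary}\label{cor:thresholding}
Under the prior (\ref{eq:prior}), let $\mathcal F\subset\ell_2$ be bounded
and let $\epsilon_n$ be a rate with $n^{1/\alpha-1}=O(\epsilon_n^2)$. Then
$\sup_{\mathcal F}S_n=O(\epsilon_n^2)$ if and only if
$\sup_{\mathcal F}R_n=O(\epsilon_n^2)$.
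\end{corollary}

\textbf{Proof.} Let $\beta^0=0$ and $\theta_j=na_j^2/(1+na_j^2)$. The
posterior of $\sqrt n\,\beta_{jk}$ is a mixture of $\delta_0$ and
$N(\theta_jZ_{jk},\theta_j)$. So
$nS_n(0)\le2\sum_j2^j\theta_j\le Cn^{1/\alpha}$, and Theorem
\ref{thm:independent}(b) applies with $\beta^1=0$. The other direction
follows from $R_n\le S_n$. $\quad\Box$

\medskip
The squared rates in Theorem 1 of \citet{lian07} are
$n^{1/\alpha-1}(\log n)^2$, both for $p\ge2$ and for $p<2$. The corollary
therefore confirms that the logarithm separating them from the rates of the
posterior mean is not needed. The next theorem shows that the logarithm in
Theorem \ref{thm:independent}(a) is needed, and that independence is
essential there.

\begin{theorem}\label{thm:sharp}
(a) Take the prior (\ref{eq:prior}) with $0<\gamma<1$, and $\beta^0=0$. Let
$b=(1-\gamma)/\alpha$ and $\epsilon_n^2=n^{-1}(n/\log n)^b$. Then
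$R_n=O(\epsilon_n^2)$, but for some $\eta>0$,
\[
E\,\Pi(\|h\|^2\le\eta\,\epsilon_n^2\log n\,|X)\to0 .
\]

(b) For every $s>0$ there is a prior, $\kappa$-regular at every point for
every $\kappa$, whose posterior mean attains the minimax rate
$\sup_{\mathcal F}R_n=O(n^{-2s/(2s+1)})$ on every ball $\mathcal F$ of
$B^s_{2,\infty}$, while for some $\eta>0$,
\[
\sup_{\beta^0\in\ell_2}E\,\Pi(\|h\|\le\eta/\log n\,|X)\to0 .
\]
\end{theorem}

\textbf{Proof.} (a) The finitely many levels with $\pi_j>1/2$ contribute
$O(1)$ to $nR_n$. At any other level put
\[
v=na_j^2,\qquad\theta=\frac{v}{1+v},\qquad
\omega=\frac{\pi_j}{(1-\pi_j)\sqrt{1+v}}\le1 .
\]
When $Z_{jk}=z$, the posterior odds of $\beta_{jk}\ne0$ are
$\Omega(z)=\omega e^{\theta z^2/2}$. So the level contributes at most
\[
T_j=2^j\theta^2E\big[Z^2\min\{1,\Omega(Z)\}^2\big],\qquad Z\sim N(0,1),
\]
to $nR_n$. Note that $2^j\pi_j\asymp(n/v)^b$.

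If $v<3$, then $\theta<3/4$, and $\min(1,\Omega)^2\le\Omega^{5/4}$ gives
$T_j\le C2^jv^2\pi_j^{5/4}$. These terms sum to
$O(n^{(1-5\gamma/4)/\alpha})=o(n\epsilon_n^2)$.

If $v\ge3$, define $\tau\ge0$ by $\Omega(\tau)=1$, so that
$\tau^2\le C\log n$. Since $\theta\ge3/4$,
\[
\int_0^\tau z^2e^{\theta(z^2-\tau^2)-z^2/2}dz+\int_\tau^\infty z^2e^{-z^2/2}dz
\le C(1+\tau)e^{-\tau^2/2}=C(1+\tau)\,\omega^{1+1/v}.
\]
Put $y_j=(\log n)/v$. Then
$\omega^{1/v}\le Ce^{-\gamma y_j/(2\alpha)}$, because
$\pi_j\le Cn^{-\gamma/(2\alpha)}$ when $v\le\sqrt n$, and $y_j\le1$
otherwise. Consequently
\[
T_j\le C(n/\log n)^b\,y_j^{b+1/2}e^{-\gamma y_j/(2\alpha)}.
\]
The $y_j$ are comparable to a geometric sequence, so these terms sum to
$O(n\epsilon_n^2)$. This proves the bound on $R_n$.

For the lower bound, choose a level with $v\asymp\log n$ and
$v\le(\gamma/(4\alpha))\log n$. For large $n$ and
$z\in[\sqrt v,2\sqrt v]$ we have $\Omega(z)\le2\pi_je^{2v}\le1$, so the
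posterior probability of $\beta_{jk}\ne0$ is at least $\Omega(z)/2$. The
product of $\Omega$ and the standard normal density is at least $\pi_j$ times
the $N(0,1+v)$ density.

Now draw $Z$, and then draw $\beta$ from the posterior. Given $Z_{jk}=z$ and
$\beta_{jk}\neq0$, the variable $\sqrt n\,\beta_{jk}$ exceeds $\theta z$ with
probability $1/2$. Hence the events $\{n\beta_{jk}^2\ge v/4\}$, which are
independent over $k$, each have probability at least $\pi_j/C$. Since
$2^j\pi_j\asymp n\epsilon_n^2\to\infty$, at least $n\epsilon_n^2/C$ of them
occur with probability tending to one. In that case
$\|h\|^2\ge\eta\,\epsilon_n^2\log n$.

(b) Let $\alpha=2s+1$. Choose $m\ge1$ with probability $2^{-m}$, and given
$m$ let independently
\[
\beta_{jk}\sim N(0,2^{-\alpha j})\quad(j\le m),\qquad
\beta_{jk}\sim N(0,2^{-\alpha j}+j^{-2}2^{-j})\quad(j>m).
\]
This is a sieve prior whose zero tail has been replaced by a rough one. It is
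regular by Lemma \ref{lem:regular}(ii). Put
\[
u_j=n2^{-\alpha j},\qquad v_j=nj^{-2}2^{-j},\qquad\theta_j=\frac{v_j}{1+u_j+v_j}.
\]
For $m<m'$ we have
\begin{equation}\label{eq:odds}
\frac{\Pi(m|X)}{\Pi(m'|X)}=2^{m'-m}\prod_{m<j\le m'}\Lambda_j,\qquad
\Lambda_j=(1-\theta_j)^{2^{j-1}}\exp\Big\{\frac{\theta_jn\|X_{j\cdot}\|^2}{2(1+u_j)}\Big\}.
\end{equation}
The $\Lambda_j$ are independent. The moment generating function of the
noncentral $\chi^2$ distribution, together with
$(1-\theta)/(1-\theta/2)^2\le e^{-\theta^2/4}$, gives
\begin{align}
E\Lambda_j^{1/2}&\le\exp\Big\{-\frac{2^j\theta_j^2}{16}+\frac{n\|\beta^0_{j\cdot}\|^2}{2(1+u_j)}\Big\},\label{eq:plus}\\
E\Lambda_j^{-1/2}&\le(1-\theta_j)^{-2^{j-2}}\Big(1+\frac{\theta_j}{2(1+u_j)}\Big)^{-2^{j-1}}
\le\exp\{2^j\theta_j(\theta_j+u_j)\},\label{eq:minus}
\end{align}
where the last step assumes $\theta_j\le1/2$.

Let $k_n=n^{1/\alpha}$. Uniformly on $\mathcal F$,
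$\sum_jn\|\beta^0_{j\cdot}\|^2/(1+u_j)\le Ck_n$. It follows that the linear
estimator $\tilde\beta_{j\cdot}=u_jX_{j\cdot}/(1+u_j)$ has risk at most
$Ck_n/n$.

Let $J$ be the largest $j$ with $2^jv_j^2\ge Kk_n$, for a large constant $K$.
For large $n$ we have $n\le2^J\le n^2$, and so $\theta_J\ge v_J/3$. Use
(\ref{eq:odds}) with $m'=J$, the inequality $\min(1,x)\le\sqrt x$, and
(\ref{eq:plus}). For $K$ large enough,
\[
E\,\Pi(m<J|X)\le Jn\exp\{-Kk_n/144+Ck_n\}\le e^{-k_n}.
\]
The posterior mean agrees with $\tilde\beta$ at level $0$, and for $j\ge1$,
\[
\hat\beta_{j\cdot}-\tilde\beta_{j\cdot}=\Pi(m<j|X)\,\frac{\theta_j}{1+u_j}X_{j\cdot}.
\]
Therefore
\[
E\|\hat\beta-\tilde\beta\|^2\le E\Big[\Pi(m<J|X)\sum_{j\le J}\|X_{j\cdot}\|^2\Big]
+\sum_{j>J}v_j^2\Big(\frac{2^j}{n}+\|\beta^0_{j\cdot}\|^2\Big).
\]
The first term is at most $Cne^{-k_n/2}$ by the Cauchy--Schwarz inequality.
The second is at most $Ck_n/n$ by the choice of $J$. Thus
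$\sup_{\mathcal F}R_n\le Ck_n/n=Cn^{-2s/(2s+1)}$.

Now let $\beta^0$ be arbitrary and $J'=\lceil2\log_2n\rceil$. Then
$\sum_{j>J'}2^j\theta_j(\theta_j+u_j)\le2$. By (\ref{eq:odds}) and
(\ref{eq:minus}), $E\,\Pi(m|X)\le e^22^{(J'-m)/2}$ for $m>J'$. Hence
$E\,\Pi(m>2J'|X)\to0$ uniformly in $\beta^0$. Given $X$ and any $m\le2J'$,
the coefficients at level $j=2J'+1$ are independent normal variables with a
common variance of at least $j^{-2}2^{-j}/2$. By Anderson's inequality,
\[
\Pi(\|h\|^2\le j^{-2}/4\,|X,m)\le P(\chi^2_{2^j}\le2^{j-1})\to0 .
\]
Since $j\asymp\log n$, the proof is complete. $\quad\Box$

\medskip
The argument behind Theorem \ref{thm:main} does not require Gaussian noise.
Let $X_1,X_2,\ldots$ be i.i.d.\ with law $P_0$ and density $p_0>0$, with
respect to a $\sigma$-finite measure on an arbitrary sample space. Let $\Pi$
be a prior on a jointly measurable family of densities $p$, and let
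$L_n=\prod_{i\le n}(p/p_0)(X_i)$. Regularity is again defined by
(\ref{eq:regular}).

Let $\Pi_n^\kappa$ be the probability measure proportional to
$L_n^\kappa d\Pi$, and define the density
\[
\hat p_n^\kappa(x)\propto\Big(\int p(x)^\kappa\,d\Pi_n^\kappa(p)\Big)^{1/\kappa}.
\]
For $\kappa=1$ this is the posterior mean. For $\kappa>1$ it is the Bayes
estimator under $\Pi_n^\kappa$ for the loss $\int p^\kappa\hat p^{1-\kappa}$
\citep{sibson69}. We measure its risk by
\[
R_n^\kappa=E\Big[\kappa\int p_0\log\frac{p_0}{\hat p_n^\kappa}+\log\int(\hat p_n^\kappa)^\kappa p_0^{1-\kappa}\Big],
\]
with $R_n^\kappa=\infty$ if the estimator is not almost surely defined. For
$\kappa=1$ this is the Kullback--Leibler risk. If the densities are bounded
away from zero and infinity, the loss is comparable to the squared Hellinger
distance $H^2(\hat p,p_0)=\int(\sqrt{\hat p}-\sqrt{p_0})^2$.

\begin{theorem}\label{thm:iid}
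If $\kappa>1$ and $\Pi$ is $\kappa$-regular at $p_0$, then for every integer
$n\ge1$,
\[
E\log\int\exp\Big\{\frac{\kappa-1}{2\kappa-1}\,nH^2(p,p_0)\Big\}d\Pi(p|X_1,\ldots,X_n)
\le\sum_{m=0}^{n-1}R_m^1+\frac{n}{2\kappa-1}\sum_{m\ge n}\frac{R_m^\kappa}{m+1}.
\]
In particular, if both risks are finite and $O(\epsilon_n^2)$ for a rate
$\epsilon_n$, then the posterior contracts at rate $\epsilon_n$ in Hellinger
distance.
\end{theorem}

Remark: Regularity holds if, for every $\eta>0$, the family has a countable
partition $\{A_l\}$ such that $\sum_l\Pi(A_l)^{1/\kappa}<\infty$ and the
densities in each $A_l$ have an upper envelope of integral at most $e^\eta$.
Indeed, in that case
$E(\int L_n^\kappa d\Pi)^{1/\kappa}\le e^{n\eta}\sum_l\Pi(A_l)^{1/\kappa}$.

\medskip
\textbf{Proof.} We may assume that the right side is finite. By the chain
rule for relative entropy, as in \citet{barron99},
\begin{equation}\label{eq:chain}
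-E\log\int L_nd\Pi=\sum_{m<n}R_m^1 .
\end{equation}
Put $F(m)=E\log\int L_m^\kappa d\Pi$. Then $F(n)>-\infty$ by
(\ref{eq:chain}) and Jensen's inequality. Let
\[
g(p)=\log P_0(p/p_0)^\kappa\ge0,\qquad U_m(x)=\int(p/p_0)^\kappa(x)\,d\Pi_m^\kappa(p),
\]
where $P_0U=\int U\,dP_0$. The normalizing constant of $\hat p_m^\kappa$
cancels in the risk, so $R_m^\kappa=E[\log P_0U_m-P_0\log U_m]$. Also
$\int L_{m+1}^\kappa d\Pi=U_m(X_{m+1})\int L_m^\kappa d\Pi$, and
\[
\log P_0U_m=\log\int e^gd\Pi_m^\kappa\ge\int g\,d\Pi_m^\kappa .
\]
Hence for $m\ge n$,
\begin{equation}\label{eq:step}
F(m+1)\ge F(m)+E\int g\,d\Pi_m^\kappa-R_m^\kappa .
\end{equation}
Together with regularity, this shows that all the terms in (\ref{eq:step})
are finite. Next, $E\int L_m^\kappa e^{-mg}d\Pi\le1$. Two applications of
Jensen's inequality give
\[
0\ge F(m)+E\log\int e^{-mg}d\Pi_m^\kappa\ge F(m)-m\,E\int g\,d\Pi_m^\kappa .
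\]
Combining this with (\ref{eq:step}),
\[
\frac{F(m)}{m}\le\frac{F(m+1)}{m+1}+\frac{R_m^\kappa}{m+1}.
\]
Summing over $m\ge n$ and using regularity, we obtain
\begin{equation}\label{eq:Fbound}
F(n)\le n\sum_{m\ge n}\frac{R_m^\kappa}{m+1}.
\end{equation}

Finally, let $\lambda=1/(2\kappa-1)$, so that
$\lambda\kappa+(1-\lambda)/2=1$. H\"older's inequality gives
\[
\int L_ne^{(1-\lambda)nH^2/2}d\Pi\le\Big(\int L_n^\kappa d\Pi\Big)^\lambda
\Big(\int L_n^{1/2}e^{nH^2/2}d\Pi\Big)^{1-\lambda}.
\]
The last integral has expectation at most one, because
$EL_n^{1/2}=(1-H^2/2)^n$. This is the standard bound for fractional
posteriors \citep{zhang06}. So the expected logarithm of the left side is at
most $\lambda F(n)$. Since $(1-\lambda)/2=(\kappa-1)/(2\kappa-1)$, the
inequality of the theorem follows from (\ref{eq:chain}) and
(\ref{eq:Fbound}). The last assertion follows from Jensen's and Markov's
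inequalities and (\ref{eq:karamata}). $\quad\Box$

\section{Discussion}\label{sec:discussion}

The identities of \citet{barron99} and \citet{verdu10} show that the risk of
the posterior mean at \emph{smaller} sample sizes controls the denominator of
(\ref{eq:posterior}). The numerator has usually been controlled by tests or
by entropy. Theorems \ref{thm:main} and \ref{thm:iid} show that it too is
controlled by a Bayes estimator, through the risk at \emph{larger} sample
sizes.

A posterior can be far from the truth and still have an accurate mean, if it
spreads over many nearly orthogonal directions. A slight excess of noise
increases the weight of such a component, and regularity ensures that it
eventually moves the mean. For example, Theorem \ref{thm:main} implies that
the minimax posterior mean of Theorem \ref{thm:sharp}(b) has no polynomial
rate at any point once the variance is understated by one percent.

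The proofs compare different sample sizes under one prior. If the prior
depends on $n$, Theorem \ref{thm:main} can be applied to each member of the
sequence, but that member's risk must then be known at all larger sample
sizes. Priors chosen from the data, as in \citet{cm18}, are not covered.

In the white noise model we have treated only the posterior mean and the
$\ell_2$ loss. We have not determined whether a similar converse holds for
the posterior median, which \citet{aaa04} also studied, or for the $\ell_p$
losses raised by \citet{lian07}.

\end{document}
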